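\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Zero-preserving smoothed analysis in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be an arbitrary real $m\times n$ matrix. Let $A$ be obtained by multiplying the entries of $M$ by independent, uniformly sub-gaussian random variables with bounded means and with variances at least one. We describe the kernel of $A$, up to logarithmic factors, by explicit convex cones that depend only on the magnitudes of the entries of $M$. As a consequence, a single deterministic parameter $\Gamma_s(M)$ governs the null space property of order $s$. With high probability, $A$ has this property if $\Gamma_s(M)\geq C\log^3(m+n)$ and lacks it if $\Gamma_s(M)\leq c/\log(m+n)$, where $C$ and $c$ depend only on the bounds imposed on the noise. A similar criterion holds for the robust null space property. We also show that Hall's condition cannot serve as such a criterion: there are zero patterns of polynomial size that allow every $m/4$ columns to be linearly independent, and on which no real matrix has the null space property of order $\lceil m^{0.999}\rceil$.
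\end{abstract}

\maketitle

\section{Introduction}

\noindent\textsc{Synopsis.}
Aigner-Horev, Hefetz and Trushkin~\cite{AHT} asked how arbitrary a fixed {\em seed} matrix may be, and how irregular a random perturbation may be, if the perturbed matrix is to allow sparse recovery by $\ell_1$-minimisation. They removed every assumption of homogeneity but one: all entries must have the same variance. This excludes any perturbation that respects the structure of the seed. If a sensor cannot see a coordinate, or sees it only faintly, then noise of constant variance replaces that sensor with a different device.

We remove the remaining assumption. In our model each entry of the seed is perturbed in proportion to its size, so zeros stay zeros and the variances are arbitrary. Some seeds can no longer be mended, and the problem is to say which. Our findings, stated precisely in Section~\ref{sec:results}, are as follows. The first two assume independent sub-gaussian noise.

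\begin{enumerate}
\item[{\bf 1.}] For every seed, an explicit parameter decides whether $\ell_1$-minimisation succeeds, up to a polylogarithmic factor in the number of measurements (Corollaries~\ref{cor:nsp} and~\ref{cor:rnsp}).
\item[{\bf 2.}] The reason is structural. The absolute values of the kernel vectors approximately form a deterministic convex cone (Theorem~\ref{thm:main}).
\item[{\bf 3.}] Vertex expansion is the wrong criterion. Some zero patterns expand very well, and yet every matrix supported on them loses a polynomial factor in the sparsity that $\ell_1$-minimisation can handle (Theorem~\ref{thm:hall}).
\end{enumerate}

\medskip
\noindent\textsc{Smoothed analysis.}
Spielman and Teng~\cite{ST} introduced smoothed analysis with additive noise of constant variance. Such noise destroys sparsity and swamps small entries, and they proposed {\em zero-preserving} and {\em relative} perturbations as more faithful models; see also~\cite{SST}. A relative perturbation replaces $M_{ij}$ by $M_{ij}(1+\sigma g_{ij})$, where the $g_{ij}$ are independent standard Gaussians.

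\medskip
\noindent\textsc{Null space properties.}
For $v\in\R^n$ and $S\subseteq[n]$, let $v_S$ agree with $v$ on $S$ and vanish on $\bar S:=[n]\setminus S$. We use three standard properties of a matrix $A\in\R^{m\times n}$: the null space property, its stable version and its robust version. Here $\rho\in(0,1)$, $\tau>0$, and each inequality is required for all $S$ with $|S|\le s$.
\begin{align*}
&\mathrm{NSP}(s): && \|v_S\|_1<\|v_{\bar S}\|_1 &&\text{for all } v\in\ker A\setminus\{0\};\\
&\mathrm{SNSP}(s,\rho): && \|v_S\|_1\le\rho\|v_{\bar S}\|_1 &&\text{for all } v\in\ker A;\\
&\ell_2\text{-}\mathrm{RNSP}(s,\rho,\tau): && \|v_S\|_2\le\tfrac{\rho}{\sqrt s}\|v_{\bar S}\|_1+\tau\|Av\|_2 &&\text{for all } v\in\R^n.
\end{align*}
The first holds exactly when $\ell_1$-minimisation recovers every $s$-sparse vector. The other two give error bounds for approximately sparse signals and for noisy measurements~\cite[Chapter~4]{FR}.

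\medskip
\noindent\textsc{NSPs of random matrices.}
When all variances are equal, Mendelson's small-ball method~\cite{Men} gives these properties with the optimal order $s\log(en/s)$ of measurements under weak moment assumptions~\cite{DLR,LM}. The paper~\cite{AHT} extends this to entries with different means and laws. Unequal variances have been treated one family at a time. Examples are adjacency matrices of lossless expanders~\cite{BGIKS}, block diagonal matrices~\cite{EYRW}, and sparse matrices whose pattern is itself random~\cite{Abd,GMM}. Closest in spirit to our model is the work of Khajehnejad, Dimakis, Xu and Hassibi~\cite{KDXH}, who perturb the non-zero entries of a weak expander in order to recover non-negative signals.

\medskip
\noindent\textsc{Variance profiles.}
Operator norms of Gaussian matrices with an arbitrary variance profile are well understood~\cite{APSS,LvHY}. Lower bounds are harder. The bounds on the least singular value due to Rudelson and Zeitouni~\cite{RZ} and to Cook~\cite{Cook} assume that the large variances form a well-connected graph, or that the matrix is suitably shifted. At the qualitative level the answer is classical: a set of columns of a generic matrix with a given zero pattern is independent if and only if it satisfies Hall's condition~\cite{Edm}.

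\subsection{Our results}\label{sec:results}
We first state two consequences of the main result, Theorem~\ref{thm:main}, and then the theorem itself.

\medskip
\noindent{\bf Notation.}
Put $N:=m+n$. Absolute values of vectors, inequalities between vectors and the product $\circ$ are taken entrywise. Given $K\ge2$ and $L\ge1$, call a random matrix $X\in\R^{m\times n}$ {\em $(K,L)$-admissible} if its entries are independent and
\[
\operatorname{Var}X_{ij}\ge1,\qquad \|X_{ij}-\Ex X_{ij}\|_{\psi_2}\le K,\qquad |\Ex X_{ij}|\le L .
\]
The perturbed matrix is $A:=M\circ X$. All constants, including those in $O(\cdot)$, depend on $K$ only.

Up to a scalar factor, this model includes relative perturbations with $\sigma\le1$ (take $L=1/\sigma$), random signs, the deletion of each entry with probability $1/2$, and all centred Gaussian matrices with independent entries. The sub-gaussian case of the additive model of~\cite{AHT} is obtained by taking $M$ to be the all-ones matrix.

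For $v\in\R^n$ and $u\in\R^m$, define $\rr(v)\in\R^m$ and $\cc(u)\in\R^n$ by
\[
\rr(v)_i:=\Big(\sum_{j}M_{ij}^2v_j^2\Big)^{1/2},\qquad
\cc(u)_j:=\Big(\sum_{i}M_{ij}^2u_i^2\Big)^{1/2}.
\]
For $\lambda>0$, set
\begin{equation}\label{eq:cone}
\cK_\lambda(M):=\big\{v\ge0:\ \ip{u}{\rr(v)}\le\lambda\ip{v}{\cc(u)}\ \text{ for all }u\ge0\big\}.
\end{equation}
The two inner products are the sum of the row norms and the sum of the column norms of $\diag(u)M\diag(v)$. For an $m\times k$ all-ones matrix their ratio is $\sqrt{m/k}$. So $v\in\cK_\lambda(M)$ says that $M\diag(v)$ does not look tall, however its rows are rescaled. The set $\cK_\lambda(M)$ is a closed convex cone, and it grows with $\lambda$.

Call $v\ne0$ {\em $s$-compressible} if $\|v_S\|_1\ge\|v_{\bar S}\|_1$ for some $S$ with $|S|\le s$, and put
\[
\Gamma_s(M):=\inf\big\{\lambda^2:\ \cK_\lambda(M)\text{ contains an $s$-compressible vector}\big\}.
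\]

\medskip
\noindent{\bf A threshold for every seed.}

\begin{corollary}\label{cor:nsp}
Let $M\in\R^{m\times n}$ be arbitrary, let $X$ be $(K,L)$-admissible, and let $s\in[n]$ and $\rho\in(0,1)$. Each of the following holds with probability at least $1-N^{-6}$.
\begin{enumerate}
\item[(i)] If $\Gamma_s(M)\ge C\rho^{-2}L^2\log^3N$, then $M\circ X$ satisfies $\mathrm{SNSP}(s,\rho)$.
\item[(ii)] If $\Gamma_s(M)\le c/(L^2\log N)$, then $M\circ X$ does not satisfy $\mathrm{NSP}(s)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:scale}
The parameter $\Gamma_s$ is an oversampling ratio. For the all-ones matrix it lies between $m/(4s)$ and $m/s$. Repeating each row of any $M$ exactly $b$ times multiplies $\Gamma_s$ by $b$, since by the Cauchy--Schwarz inequality it suffices in~\eqref{eq:cone} to give the copies of a row equal weights. Thus, for fixed $\rho$, the two parts of the corollary differ by a factor $O(L^4\log^4N)$ in the number of measurements.

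A gap of one logarithm is unavoidable. The identity matrix has $\Gamma_s=1$ and remains invertible under random signs. An all-ones matrix with about $cs\log(n/s)$ rows has $\Gamma_s$ of order $\log(n/s)$, while no matrix with so few rows satisfies $\mathrm{NSP}(s)$~\cite[Chapter~10]{FR}.
\end{remark}

For the robust property, let $\Gamma_{s,\rho,\tau}(M)$ be the infimum of $\lambda^2$ over all $\lambda>0$ for which there exist $v\ge0$ and $S$ with $|S|\le s$, $\|v_S\|_2=1$, $\rho\|v_{\bar S}\|_1\le\sqrt s$, and
\begin{equation}\label{eq:robust}
\ip{u}{\rr(v)}\le\lambda\big(\ip{v}{\cc(u)}+\|u\|_2/\tau\big)\qquad\text{for all }u\ge0 .
\end{equation}

\begin{corollary}\label{cor:rnsp}
In the setting of Corollary~\ref{cor:nsp}, let $\tau>0$. With probability at least $1-N^{-6}$, the matrix $M\circ X$ satisfies $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ if $\Gamma_{s,\rho,\tau}(M)\ge CL^2\log^3N$, and does not satisfy it if $\Gamma_{s,\rho,\tau}(M)\le c/(L^2\log N)$.
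\end{corollary}

\noindent{\bf The kernel of a perturbed seed.}
A norm is {\em monotone} if $|v|\le|w|$ implies $\|v\|\le\|w\|$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $M\in\R^{m\times n}$ be arbitrary, let $X$ be $(K,L)$-admissible, let $A=M\circ X$, and let $\eps\in(0,1]$. Set
\[
\lambda_+:=\frac{CL\log^{3/2}N}{\eps},\qquad \lambda_-:=\frac{c\,\eps}{L\sqrt{\log N}} .
\]
\begin{enumerate}
\item[(i)] Fix a monotone norm $\|\cdot\|$ on $\R^n$. With probability at least $1-N^{-6}$, for every $v\in\ker A$ there is $w\ge0$ such that
\[
\|w\|\le\eps\|v\|\qquad\text{and}\qquad |v|+w\in\cK_{\lambda_+}(M).
\]
\item[(ii)] Fix $v\in\cK_{\lambda_-}(M)$. With probability at least $1-N^{-6}$, there is $v'\in\ker A$ such that
\begin{equation}\label{eq:close}
(1-\eps)v\le|v'|\le(1+\eps)v .
\end{equation}
More generally, fix $v\ge0$ and $\eta\ge0$ such that $\ip{u}{\rr(v)}\le\lambda_-(\ip{v}{\cc(u)}+\eta\|u\|_2)$ for all $u\ge0$. With the same probability, some $v'$ satisfies~\eqref{eq:close} and $\|Av'\|_2\le\eps\eta$.
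\end{enumerate}
\end{theorem}

\begin{remark}[Proof of Corollary~\ref{cor:nsp}]
If $v\in\cK_\lambda$ and $v\le\tilde v\le tv$, then $\tilde v\in\cK_{t\lambda}$. For (i), apply Theorem~\ref{thm:main}(i) with the $\ell_1$-norm and $\eps=1$. Suppose that $v\in\ker A$ has $\|v_S\|_1>\rho\|v_{\bar S}\|_1$, where $|S|\le s$. Then $\bar v:=|v|+w$ satisfies $\|\bar v\|_1\le2\|v\|_1\le4\|\bar v_S\|_1/\rho$. Multiplying $\bar v_S$ by $4/\rho$ gives an $s$-compressible member of $\cK_{4\lambda_+/\rho}$, contrary to the hypothesis.

For (ii), the hypothesis gives $v\in\cK_{\lambda_-/3}$, with $\eps=1/2$, that is compressible on some $S$. Apply Theorem~\ref{thm:main}(ii) to $v+2v_S$. The resulting non-zero kernel vector has $\|v'_S\|_1\ge\frac32\|v_S\|_1\ge\frac32\|v_{\bar S}\|_1\ge\|v'_{\bar S}\|_1$.
\end{remark}

\begin{remark}[Proof of Corollary~\ref{cor:rnsp}]
Take $\eps=1/2$. Apply Theorem~\ref{thm:main}(i) to the seed $[M\ I_m]$, with random signs as the noise in the new columns and with the norm $\frac{\rho}{\sqrt s}\|v\|_1+\tau\|y\|_2$ on pairs $(v,y)$. Suppose that $v$ violates the robust property on $S$, and normalise it so that $\|v_S\|_2=1$. Then $v$ extends to a kernel vector $(v,y)$ with $|y|=|Av|$, of norm at most $2$. We obtain $\bar v\ge|v|$ and $\bar y\ge0$ with $\rho\|\bar v_{\bar S}\|_1\le2\sqrt s$, $\tau\|\bar y\|_2\le2$ and
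\[
\ip{u}{\rr(\bar v)}\le\lambda_+\big(\ip{\bar v}{\cc(u)}+\ip{\bar y}{u}\big)\qquad\text{for all }u\ge0 .
\]
Since $\|\bar v_S\|_2\ge1$, the vector $(\bar v+\bar v_S)/(2\|\bar v_S\|_2)$ shows that $\Gamma_{s,\rho,\tau}(M)\le4\lambda_+^2$, contrary to the hypothesis.

Conversely, let $v$ and $S$ be as in~\eqref{eq:robust} with $\lambda=\lambda_-/8$. Apply Theorem~\ref{thm:main}(ii) to $v+7v_S$ with $\eta=1/\tau$. Then $\|v'_S\|_2\ge4$, whereas $\frac{\rho}{\sqrt s}\|v'_{\bar S}\|_1+\tau\|Av'\|_2\le2$.
\end{remark}

\begin{remark}\label{rem:luck}
The correction $w$ cannot be omitted. Let $M=[\mathbf 1\ \mathbf 1\ I_m]$ with random signs. The kernel vector with $v_1=v_2=1$ vanishes on about half of its last $m$ coordinates. Taking $u$ to be the indicator of the corresponding rows shows that $|v|\in\cK_\lambda$ forces $\lambda=\Omega(\sqrt m)$.
\end{remark}

\begin{remark}
If a matrix $A$ has independent symmetric entries, then, given $|A|$, it is distributed as $|A|$ with random signs. The results above therefore apply with $M=|A|$, without any moment assumption. The criterion then depends on the realised magnitudes.
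\end{remark}

\noindent{\bf Zero patterns.}
For a set $U$ of columns, let $\partial U$ be the set of rows in which some column of $U$ is non-zero. For $0/1$ seeds our criterion yields a matching condition.

\begin{corollary}\label{cor:pattern}
In the setting of Corollary~\ref{cor:nsp}, let $M\in\{0,1\}^{m\times n}$ and let $a,\Delta,t$ be positive integers. Suppose that for every $S$ with $|S|\le s$ one can select at least $a$ ones in each column of $S$, and at most $\Delta$ in each row, so that every column of $M$ has at most $t$ ones in the rows used. If
\[
a^2\ge C\rho^{-2}L^2\,\Delta t\,\log^3N,
\]
then $M\circ X$ satisfies $\mathrm{SNSP}(s,\rho)$ with probability at least $1-N^{-6}$. If every column has at most $t$ ones in total, then $\log^3N$ may be replaced by $\log N$.
\end{corollary}

\begin{remark}[Proof of Corollary~\ref{cor:pattern}]
Let $u$ be the indicator of the rows used for $S$. Then $\ip{u}{\rr(v)}\ge a\|v_S\|_1/\sqrt\Delta$ and $\ip{|v|}{\cc(u)}\le\sqrt t\,\|v\|_1$ for all $v$. Hence $\Gamma_s(M)\ge a^2/(4\Delta t)$, and Corollary~\ref{cor:nsp} applies. Under the additional assumption, both bounds hold for $u=\mathbf 1$, and Lemma~\ref{lem:one} below gives the claim directly.
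\end{remark}

For example, suppose that each column has $D$ ones. By Hall's theorem, it suffices that $|\partial U|\ge C\rho^{-1}L\sqrt{D\log N}\,|U|$ whenever $|U|\le s$. The standard theory for unperturbed matrices asks for expansion above $5D/6$~\cite[Chapter~13]{FR}.

One might hope that polylogarithmic expansion is always enough, provided that the non-zero entries are chosen well. Our second theorem shows that this is false.

\begin{theorem}\label{thm:hall}
For infinitely many $m$ there is $P\in\{0,1\}^{m\times n}$, with $n=m^{33/32}$, that has the following properties.
\begin{enumerate}
\item[(i)] Every set $U$ of columns satisfies $|\partial U|\ge\min\{m^{1/100}|U|,\,m/4\}$.
\item[(ii)] Let $A$ be any real matrix that vanishes wherever $P$ does, and let $s$ be an integer with $m^{0.999}\le s\le m/2$. Then there are $v\in\ker A\setminus\{0\}$ and $S$ with $|S|=s$ such that
\[
\|v_{\bar S}\|_1\le\sqrt{m^{0.999}/s}\;\|v_S\|_1 .
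\]
In particular, $A$ does not satisfy $\mathrm{NSP}(s)$.
\end{enumerate}
\end{theorem}

By (i), a generic matrix on this pattern is injective on $(m/8)$-sparse vectors. By (ii), any decoder whose $\ell_1$-error is at most $C'$ times the $\ell_1$-error of the best $s$-term approximation has $C'\ge\sqrt{s/m^{0.999}}$, since it must decode $Av=0$ as $0$.

\subsubsection{Overarching argument}
For one fixed vector $u$ of row weights, the small-ball method shows that all kernel vectors satisfy the inequality in~\eqref{eq:cone} with $\lambda=O(L\sqrt{\log N})$. No single $u$ is sufficient, however. Let $M$ consist of $I_m$ followed by $m^2$ all-ones columns. Then $\Gamma_1(M)\ge1/4$, by the proof of Corollary~\ref{cor:pattern} with $a=\Delta=t=1$. Given $u\ne0$, choose $i$ minimising $u_i$, and let $v$ equal $1$ at coordinate $i$ and $m^{-2}$ on the all-ones columns. This $v$ is $1$-compressible, and $\ip{u}{\rr(v)}\le2m^{-1/2}\ip{v}{\cc(u)}$. A fixed weight therefore loses a factor of order $m$ in $\Gamma_1$. On the other hand, Remark~\ref{rem:luck} shows that the inequality cannot hold for all $u$ simultaneously.

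We proceed in three steps. First, we strengthen the bound for a fixed $u$ so that it fails with probability only $N^{-10k}$, at the price of ignoring $k/4$ coordinates. Second, the minimax theorem attaches one weight to each $k$-sparse vector of a grid. A union bound over these weights lets us halve the support of a kernel vector repeatedly, which gives an inequality for any fixed convex set of weights. Third, we choose that set to be dual to the problem of finding the correction $w$. Part (ii) of Theorem~\ref{thm:main} follows by applying the small-ball method to the transpose.

\subsubsection{Our contribution}
As far as we know, these are the first criteria for null space properties that cover every variance profile, and they are two-sided. They show in particular that the required number of measurements depends only on the orders of magnitude of the variances, up to the factor in Remark~\ref{rem:scale}. In the equal-variance setting, the theorem of~\cite{AHT} has sharper logarithms and allows heavier tails, so our results do not supersede it there.

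The estimates of Section~\ref{sec:tools} are standard forms of the method of~\cite{Men}. For the all-ones seed, Theorem~\ref{thm:main}(i) is a coarse form of Gordon's escape theorem~\cite{Gor}. Sums like those in~\eqref{eq:cone} occur in van Handel's work on the spectral norm~\cite{vH}. The new elements are the cone, its description of the kernel, the argument of Section~\ref{sec:many}, and the obstruction in Theorem~\ref{thm:hall}.

\section{The small-ball method with row weights}\label{sec:tools}

In Sections~\ref{sec:tools}--\ref{sec:many}, $X$ is $(K,L)$-admissible and $A=M\circ X$. The published results that we use are stated in Appendix~\ref{app}.

\begin{lemma}\label{lem:small}
There is $c_0\in(0,1)$ such that $\Ex\min\{|(Av)_i|,\theta\}\ge c_0\min\{\rr(v)_i,\theta\}$ for all $v\in\R^n$, $i\in[m]$ and $\theta\in(0,\infty]$.
\end{lemma}

\begin{proof}
Assume that $r:=\rr(v)_i>0$. Let $D$ be the difference of two independent copies of $(Av)_i$. It is a sum of independent centred sub-gaussian variables, with $\Ex D^2\ge2r^2$ and $\Ex D^4=O(r^4)$. The Paley--Zygmund inequality gives $\Pr\{|D|\ge r\}\ge4c_0$ for a suitable $c_0$. Hence $\Pr\{|(Av)_i|\ge r/2\}\ge2c_0$, and the claim follows.
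\end{proof}

\begin{lemma}\label{lem:width}
Suppose that the columns of $M$ are unit vectors. Let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$, and let
\[
Z:=\sup_{\|v\|_1\le1}\Big|\sum_i\big(\phi((Av)_i)-\Ex\phi((Av)_i)\big)\Big| .
\]
Then $\Ex Z\le C_0L\sqrt{\log N}$ and $\Pr\{Z>C_0L\sqrt{\log N}\}\le N^{-10}$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be independent random signs. Each sum $\sum_i\xi_iA_{ij}$ is centred and has $\psi_2$-norm $O(L)$. By symmetrisation and contraction (A1), for $t>0$,
\[
\Ex e^{tZ}\le\Ex\exp\Big(4t\max_j\Big|\sum_i\xi_iA_{ij}\Big|\Big)\le2n\,e^{O(L^2t^2)} .
\]
Take $t=\sqrt{\log N}/L$, and apply Jensen's and Markov's inequalities.
\end{proof}

General row weights reduce to this case.

\begin{observation}\label{obs:normal}
Fix $u\ge0$. Form $\tilde M$ from $\diag(u)M$ by deleting its zero columns and dividing each remaining column $j$ by $\cc(u)_j$. Form $\tilde A$ from $\diag(u)A$ by deleting the same columns and dividing by the same numbers, and put $\tilde v_j:=\cc(u)_jv_j$. Then $\tilde M$ has unit columns. Writing $\tilde\rr$ for the map $\rr$ of $\tilde M$, we have
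\[
\tilde A\tilde v=u\circ Av,\qquad \tilde\rr(\tilde v)=u\circ\rr(v),\qquad \|\tilde v\|_1=\ip{|v|}{\cc(u)} .
\]
\end{observation}

Lemma~\ref{lem:width} remains valid when $N$ is replaced by a larger number, so we keep the original $N$ after this reduction. Applying Lemmas~\ref{lem:small} and~\ref{lem:width} to $\tilde A$, with $\theta=\infty$ and $\phi(x)=|x|$, gives the following.

\begin{lemma}\label{lem:one}
Fix $u\ge0$. With probability at least $1-N^{-10}$, every $v\in\R^n$ satisfies
\[
\ip{u}{|Av|}\ge c_0\ip{u}{\rr(v)}-C_0L\sqrt{\log N}\,\ip{|v|}{\cc(u)} .
\]
\end{lemma}

\section{Proof of the main result: Theorem~\ref{thm:main}}

\subsection{Core ingredients}
Part (i) rests on the following proposition, which is proved in Section~\ref{sec:many}. Its bound does not depend on the size or the shape of $\cU$.

\begin{proposition}\label{prop:many}
Let $\cU\subseteq[0,\infty)^m$ be non-empty, compact and convex. With probability at least $1-N^{-6}$, every $v\in\ker A$ satisfies
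\[
\max_{u\in\cU}\ip{u}{\rr(v)}\le\lambda_0\max_{u\in\cU}\ip{|v|}{\cc(u)},\qquad\text{where }\lambda_0:=C_1L\log^{3/2}N .
\]
\end{proposition}

Part (ii) rests on the next one.

\begin{proposition}\label{prop:transpose}
Fix $v\ge0$, and put $\kappa:=C_2L\sqrt{\log N}$. With probability at least $1-N^{-6}$, there is $\xi\in\{\pm1\}^n$ with $|A(\xi\circ v)|\le\kappa\,\rr(v)$, and every $u\in\R^m$ satisfies
\[
\ip{v}{|A^{\mathsf T}u|}\ge c_0\ip{v}{\cc(u)}-\kappa\ip{|u|}{\rr(v)} .
\]
\end{proposition}

\begin{proof}
The second assertion is Lemma~\ref{lem:one} for $A^{\mathsf T}$ with the weight vector $v$. For the first, choose $\xi$ uniformly and independently of $X$. The $i$th coordinate of $A(\xi\circ v)$ is centred and has $\psi_2$-norm $O(L\,\rr(v)_i)$. By a union bound over the rows, the first assertion fails with probability at most $N^{-10}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
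(i) Put $\lambda:=\lambda_+=2\lambda_0/\eps$. For $u\ge0$, define
\[
h(u):=\max_{w\ge0,\ \|w\|\le1}\big(\lambda\ip{w}{\cc(u)}-\ip{u}{\rr(w)}\big).
\]
This function is non-negative, continuous, convex and positively homogeneous. Let $\cU:=\{u\ge0:h(u)\le1\}$ and $\cU_k:=\cU\cap[0,k]^m$ for $k\in\mathbb N$. Proposition~\ref{prop:many} applies to each $\cU_k$. By Fatou's lemma, with probability at least $1-N^{-6}$ its conclusion holds for infinitely many $k$. We work on this event.

Let $v\in\ker A$ and $p_k:=\max_{u\in\cU_k}\ip{u}{\rr(v)}$. By the definition of $h$, every $u\in\cU_k$ satisfies $\lambda\ip{|v|}{\cc(u)}\le\|v\|+p_k$. So, for infinitely many $k$,
\[
p_k\le\frac{\lambda_0}{\lambda}\big(\|v\|+p_k\big)=\frac\eps2\big(\|v\|+p_k\big),
\]
and hence $p_k\le\eps\|v\|$. It follows that $\ip{u}{\rr(v)}\le\eps\|v\|$ on all of $\cU$. Since $u/t\in\cU$ whenever $t>h(u)$, we conclude that
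\begin{equation}\label{eq:dual}
\ip{u}{\rr(v)}\le\eps\|v\|\,h(u)\qquad\text{for all }u\ge0 .
\end{equation}

Now consider
\[
g(w,u):=\lambda\ip{w}{\cc(u)}-\ip{u}{\rr(w)}-\ip{u}{\rr(v)},
\]
where $w\ge0$, $\|w\|\le\eps\|v\|$, and $u$ lies in the standard simplex. The function $g$ is concave in $w$ and convex in $u$. Inequality~\eqref{eq:dual} says that $\max_wg(w,u)\ge0$ for every $u$. By the minimax theorem (A3), a single $w$ satisfies $g(w,u)\ge0$ for every $u$ in the simplex, and so for every $u\ge0$. For this $w$,
\[
\ip{u}{\rr(|v|+w)}\le\ip{u}{\rr(v)}+\ip{u}{\rr(w)}\le\lambda\ip{w}{\cc(u)}\le\lambda\ip{|v|+w}{\cc(u)} .
\]
Thus $|v|+w\in\cK_\lambda(M)$.

\smallskip
(ii) Put $\lambda_-:=c_0\eps/(2\kappa)$, and work on the event of Proposition~\ref{prop:transpose}. Consider the compact convex set
\[
\mathcal Z:=\{Ay+e:\ |y|\le\eps v,\ \|e\|_2\le\eps\eta\}.
\]
Its support function at $u\in\R^m$ equals $\eps(\ip{v}{|A^{\mathsf T}u|}+\eta\|u\|_2)$. By the proposition and the hypothesis on $v$, this is at least
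\[
\eps\Big(\frac{c_0}{\lambda_-}-\kappa\Big)\ip{|u|}{\rr(v)}\ge\kappa\ip{|u|}{\rr(v)}\ge\ip{u}{A(\xi\circ v)} .
\]
Hence $A(\xi\circ v)\in\mathcal Z$, say $A(\xi\circ v)=Ay+e$. The vector $v':=\xi\circ v-y$ has the required properties. The statement about the kernel is the case $\eta=0$. \qed

\section{Convex sets of weights: Proof of Proposition~\ref{prop:many}}\label{sec:many}

The failure probability in Lemma~\ref{lem:one} is too large for a union bound over exponentially many weights. The next lemma reduces it by discarding a few coordinates.

\begin{lemma}\label{lem:tail}
Fix $u\ge0$ and an integer $k\ge1$. With probability at least $1-N^{-10k}$, for every $v\in\ker A$ there is $T\subseteq[n]$ with $|T|\le k/4$ and
\[
\ip{u}{\rr(v_{\bar T})}\le C_3L\sqrt{\log N}\,\ip{|v|}{\cc(u)} .
\]
\end{lemma}

We prove the lemma in Section~\ref{sec:tail}, and first deduce the proposition from it.

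\begin{proof}[Proof of Proposition~\ref{prop:many}]
Write $p(v):=\max_{u\in\cU}\ip{u}{\rr(v)}$ and $q(v):=\max_{u\in\cU}\ip{|v|}{\cc(u)}$. The function $p$ is a monotone seminorm. Put $p_j:=p(e_j)$.

\smallskip
\noindent{\em A grid.} Let $\mathcal X$ be the set of vectors $x\ge0$ such that $x_j=0$ when $p_j=0$, and $2np_jx_j\in\{0,1,\dots,2n\}$ otherwise. This set is closed under setting coordinates to zero. At most $(2n^2)^k\le N^{3k}$ of its members have support of size $k$.

\smallskip
\noindent{\em One weight for each grid point.} Let $x\in\mathcal X$ have support $J$, with $|J|=k\ge1$. Consider
\[
\Phi(u,\alpha):=\ip{u}{\rr((\mathbf 1-\alpha)\circ x)},\qquad u\in\cU,\quad \alpha\in[0,1]^J,\quad \sum_{j\in J}\alpha_j\le k/4 .
\]
This function is linear in $u$ and convex in $\alpha$. By (A3) it has a saddle point $(u_x,\alpha_x)$, so that
\begin{equation}\label{eq:saddle}
p((\mathbf 1-\alpha_x)\circ x)=\max_u\Phi(u,\alpha_x)=\min_\alpha\Phi(u_x,\alpha).
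\end{equation}
The weight $u_x$ does not depend on $X$. We may therefore apply Lemma~\ref{lem:tail} to every pair $(u_x,k)$. All of these conclusions hold together with probability at least $1-\sum_{k\ge1}N^{-7k}\ge1-N^{-6}$. We work on this event.

\smallskip
\noindent{\em Halving the support.} Let $v\in\ker A$, and put $\beta:=C_3L\sqrt{\log N}\,q(v)$. Let $x\in\mathcal X$ satisfy $x\le|v|$ and have support $J$ of size $k\ge1$. Let $T$ be the set that Lemma~\ref{lem:tail} provides for $u_x$, $k$ and $v$. The indicator of $T\cap J$ is a feasible choice of $\alpha$, so~\eqref{eq:saddle} gives
\[
p((\mathbf 1-\alpha_x)\circ x)\le\ip{u_x}{\rr(x_{\bar T})}\le\ip{u_x}{\rr(v_{\bar T})}\le\beta .
\]
Let $x'$ be the restriction of $x$ to the coordinates at which $\alpha_x>1/2$. Then $x'\in\mathcal X$, $x'\le|v|$, and $x'$ has at most $k/2$ non-zero coordinates. Moreover, $0\le x-x'\le2(\mathbf 1-\alpha_x)\circ x$, whence $p(x)\le p(x')+2\beta$. Repeating this step, we reach the zero vector after at most $1+\log_2n$ steps. Therefore
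\begin{equation}\label{eq:grid}
p(x)\le2\beta(1+\log_2n)\qquad\text{for all }x\in\mathcal X\text{ with }x\le|v| .
\end{equation}

\noindent{\em Rounding.} If $p(v)=0$ there is nothing to prove, so rescale $v$ to have $p(v)=1$. Then $p_j|v_j|\le1$ for all $j$. Rounding $|v|$ down to the grid gives $x\in\mathcal X$ with $x\le|v|$ and
\[
p(|v|-x)\le\sum_jp_j(|v_j|-x_j)\le\tfrac12 .
\]
Thus $p(x)\ge1/2$, and~\eqref{eq:grid} yields $p(v)\le4\beta(1+\log_2n)=O(L\log^{3/2}N)\,q(v)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{sec:tail}
By Observation~\ref{obs:normal}, we may assume that $u=\mathbf 1$ and that $M$ has unit columns. By homogeneity, it suffices to treat kernel vectors with $\|v\|_1=1$. Put
\[
\theta:=\frac{1}{k\sqrt{\log N}},\qquad f_i(v):=\min\{|(Av)_i|/\theta,\,1\},\qquad \mu(v):=\sum_i\Ex f_i(v),
\]
and let $\mu_0:=\max\{2C_0,220\}\,Lk\log N$. We claim that, with probability at least $1-N^{-10k}$,
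\begin{equation}\label{eq:mu}
\mu(v)\le\mu_0\qquad\text{for all }v\in\ker A\text{ with }\|v\|_1\le1 .
\end{equation}

Let $\mathcal V:=\{v:\|v\|_1\le1,\ \mu(v)=\mu_0\}$. The function $\mu$ is deterministic and continuous, and $\mu(0)=0$. So a vector violating~\eqref{eq:mu} has a multiple in $\mathcal V\cap\ker A$. In particular, we may assume that $\mathcal V\ne\emptyset$, and a violation forces
\[
Z:=\sup_{v\in\mathcal V}\sum_i\big(\Ex f_i(v)-f_i(v)\big)\ge\mu_0 .
\]
Lemma~\ref{lem:width}, applied with $\phi(x)=\min\{|x|,\theta\}$, gives $\Ex Z\le C_0L\sqrt{\log N}/\theta\le\mu_0/2$. The summands in $Z$ depend on different rows and lie in $[-1,1]$. For $v\in\mathcal V$, their variances add up to at most $\sum_i\Ex f_i(v)=\mu_0$. The Klein--Rio inequality (A2), applied to a countable dense subset of $\mathcal V$ with $x=\mu_0/2$, gives
\[
\Pr\{Z\ge\mu_0\}\le e^{-\mu_0/22}\le N^{-10k}.
\]
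This proves the claim.

Assume~\eqref{eq:mu}, and let $v\in\ker A$ with $\|v\|_1=1$. Take $T:=\{j:|v_j|>4/k\}$, so that $|T|\le k/4$, and put $r:=\rr(v_{\bar T})$. As the columns of $M$ are unit vectors, $\|r\|_2^2=\|v_{\bar T}\|_2^2\le4/k$. We have $r_i\le\min\{r_i,\theta\}+r_i^2/\theta$ and $r\le\rr(v)$. Lemma~\ref{lem:small} now gives
\[
\sum_ir_i\le\sum_i\min\{\rr(v)_i,\theta\}+\frac{4}{k\theta}\le\frac{\theta\mu_0}{c_0}+4\sqrt{\log N}=O\big(L\sqrt{\log N}\big).
\]
This completes the proof. \qed

\section{Expansion is not enough: Proof of Theorem~\ref{thm:hall}}

The construction uses a familiar feature of the Hamming cube. The neighbourhood of a ball is very large, while almost all edges leaving the ball end in a much smaller set.

Let $d$ be a large multiple of $24$, and put
\[
q:=2^{3d},\qquad \nu:=2^{d/8},\qquad t:=2^{d/12},\qquad Q:=\{0,1\}^d .
\]
The rows are indexed by $Q\times[q]$, so $m=2^{4d}$. We call $\{y\}\times[q]$ the {\em block} of $y$. For each $x\in Q$ there are $\nu q$ columns with {\em centre} $x$, so $n=\nu m=m^{33/32}$. Write $x_j$ for the centre of column $j$. For every $y$ within Hamming distance $d/4+1$ of $x_j$, column $j$ selects $t$ uniformly random rows from the block of $y$. All selections are independent, and the ones of $P$ are the selected positions.

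Theorem~\ref{thm:hall} follows from the next two lemmas.

\begin{lemma}\label{lem:expand}
With probability $1-o(1)$, the pattern $P$ satisfies Theorem~\ref{thm:hall}(i), and any two distinct rows have ones in at most $9$ common columns.
\end{lemma}

\begin{lemma}\label{lem:fail}
If $d$ is large and any two distinct rows of $P$ have ones in at most $9$ common columns, then $P$ satisfies Theorem~\ref{thm:hall}(ii).
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:expand}}
A given column selects two given rows with probability at most $(t/q)^2$, and $n(t/q)^2\le2^{-d}$. So the probability that some two rows share $10$ columns is at most $m^22^{-10d}=o(1)$.

Next, let $Y\subseteq Q$ with $|Y|<2^{d-1}$. Let $Y^\circ$ be the set of points whose ball of radius $d/4+1$ lies in $Y$. We claim that
\begin{equation}\label{eq:harper}
|Y^\circ|\le2^{-0.18d}|Y| .
\end{equation}
Assume that $Y^\circ\ne\emptyset$. Put $b(r):=\sum_{a\le r}\binom da$, and let $r$ be maximal with $b(r)\le|Y^\circ|$. Harper's theorem (A4) gives $|Y|\ge b(r+1+d/4)$, and hence $r+1<d/4$. For $a\le d/4$, log-concavity of the binomial coefficients gives
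\[
\binom da\Big/\binom d{a+d/4}\le\binom d{d/4}\Big/\binom d{d/2}\le2^{-0.18d};
\]
the last step holds for large $d$ because the binary entropy of $1/4$ is less than $0.812$. Therefore $|Y^\circ|<b(r+1)\le2^{-0.18d}\,b(r+1+d/4)$, which proves~\eqref{eq:harper}.

Put $\Lambda:=m^{1/100}=2^{0.04d}$. Fix a set $U$ of $k\ge1$ columns and a set $W$ of fewer than $\min\{\Lambda k,m/4\}$ rows. Let $Y$ consist of the points at least half of whose block lies in $W$. Then $|Y|\le2|W|/q<2^{d-1}$. By~\eqref{eq:harper}, the number of columns with centre in $Y^\circ$ is at most
\[
2\nu\,2^{-0.18d}|W|\le2^{1-0.015d}k\le k/2 .
\]
Each of the other columns of $U$ has all its ones in $W$ with probability at most $2^{-t}$, independently. So (i) fails with probability at most
\[
\sum_{k\ge1}n^k(m+1)^{\Lambda k}\,2^{-tk/2}=o(1),
\]
because $t/(\Lambda d)\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:fail}}
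Fix $A$ and $s$ as in Theorem~\ref{thm:hall}(ii). Put $\beta:=10/\nu$ and $\delta:=e^{-d/300}$. Note that $\beta=o(\delta)$ and $\delta m=o(m^{0.999})$.

\smallskip
\noindent{\em Step 1: rescaling.} We use a truncated form of Sinkhorn's matrix scaling~\cite{Sin}. For $\eta>0$ and $z\in[0,1]^n$, let
\[
\ell_j(z):=\sum_i\frac{A_{ij}^2z_j}{\eta+\sum_lA_{il}^2z_l}.
\]
Choose $z$ to maximise $\sum_jz_j$ subject to $\ell_j(z)\le\beta$ for all $j$. Raising $z_j$ does not raise $\ell_l(z)$ for $l\ne j$, so $z_j<1$ implies $\ell_j(z)=\beta$. Since $\sum_j\ell_j(z)\le m$, this happens for at most $m/\beta=n/10$ indices.

Let $\eta\to0$ along a sequence for which $z$ converges, and keep the name $z$ for the limit. It has $z_j=1$ for at least $0.9n$ indices. Form $B$ from $A\diag(\sqrt z)$ by deleting the zero rows and normalising the others. Then $B$ has unit rows, and in the limit we obtain $\sum_iB_{ij}^2\le\beta$ for every $j$.

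\smallskip
\noindent{\em Step 2: the rows are nearly orthogonal.} Let $G:=BB^{\mathsf T}$. By the hypothesis on common columns and the Cauchy--Schwarz inequality,
\[
\|G-I\|_{\mathsf F}^2\le9\sum_j\sum_{i\ne i'}B_{ij}^2B_{i'j}^2\le9\beta\sum_{i,j}B_{ij}^2\le9\beta m .
\]
Let $E$ be the span of the eigenvectors of $G$ with eigenvalues below $1/2$. Then $\dim E\le36\beta m\le\delta m$.

\smallskip
\noindent{\em Step 3: many columns concentrate on few rows.} For $o\in Q$, let $W(o)$ be the union of the blocks of the points within distance $11d/24$ of $o$. By Hoeffding's inequality, $|W(o)|\le e^{-d/288}m\le\delta m$.

Choose a column $j$ uniformly at random, and obtain $o$ from $x_j$ by flipping each bit independently with probability $1/3$. If $y$ is within distance $d/4+1$ of $x_j$, then, given $j$, the expected distance between $o$ and $y$ is at most $5d/12+1/3$. By Hoeffding's inequality again, for large $d$ the block of $y$ lies outside $W(o)$ with probability at most $\delta$. Consequently $\Ex\sum_{i\notin W(o)}B_{ij}^2\le\beta\delta$. Call the pair $(j,o)$ {\em good} if
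\[
z_j=1,\qquad \sum_{i\notin W(o)}B_{ij}^2\le10\beta\delta,\qquad \operatorname{dist}(x_j,o)\ge0.3d .
\]
The pair is good with probability at least $0.8-o(1)$. Fix a point $o$ for which the conditional probability is at least $1/2$. Since $o$ is uniform on $Q$, every good $j$ satisfies
\[
\Pr\{j\mid o\}\le\frac{2^d}{n}\Big(\frac13\Big)^{0.3d}\Big(\frac23\Big)^{0.7d}\le\frac{2^{0.116d}}{\nu m}\le\frac1m .
\]
So at least $m/2$ columns are good for $o$. Let $S$ consist of $s$ of them, and put $W:=W(o)$.

\smallskip
\noindent{\em Step 4: a kernel vector.} Let $F$ be the space of vectors $y\in\R^n$ supported on $S$ for which $By$ vanishes on $W$ and is orthogonal to $E$. Then $\dim F\ge s-2\delta m\ge s/2$. Let $\Pi$ be the orthogonal projection onto $F$, and let $y$ be a standard Gaussian vector in $F$. We have
\[
\Ex\|y\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\,\dim F\ge s/3,
\qquad
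\Ex\|By\|_2^2\le\sum_{j\in S}\sum_{i\notin W}B_{ij}^2\le10\beta\delta s .
\]
Put $y':=B^{\mathsf T}G^{+}By$, where $G^+$ is the pseudoinverse of $G$. Since $By\perp E$, we have $By'=By$ and $\|y'\|_2^2\le2\|By\|_2^2$. Hence
\[
\Ex\|y'\|_1\le\sqrt{20n\beta\delta s}=\sqrt{200\,\delta ms}.
\]

Let $\gamma:=\sqrt{m^{0.999}/s}\le1$. As $\delta m=o(m^{0.999})$, for large $d$ we have $\Ex\|y'\|_1<\frac\gamma2\Ex\|y\|_1$. Fix an outcome with $\|y'\|_1<\frac\gamma2\|y\|_1$, and put $v:=\sqrt z\circ(y-y')$. Then $v\in\ker A$. Because $z=1$ on $S$ and $z\le1$ elsewhere,
\[
\|v_S\|_1\ge\|y\|_1-\|y'\|_1>\tfrac12\|y\|_1
\qquad\text{and}\qquad
\|v_{\bar S}\|_1\le\|y'\|_1<\gamma\|v_S\|_1 .
\]
This is the vector required. \qed

\section{Concluding remarks and further research}

The two parts of Corollary~\ref{cor:nsp} are separated by a factor of order $L^4\log^4N$, and Remark~\ref{rem:scale} accounts for only one logarithm. Two of the others come from summing over the halving steps in Section~\ref{sec:many}. We do not know whether they can be removed for every seed. We also make no claim that $\Gamma_s$ can be computed efficiently, since its definition ranges over all supports.

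Our model requires each mean to be at most $L$ times the corresponding standard deviation. Without this restriction, the seed could impose arbitrary deterministic linear constraints, and no criterion based on magnitudes alone could describe the kernel. A common generalisation of Theorem~\ref{thm:main} and of the additive model with unbounded seeds would be of interest.

Finally, we have not optimised the exponent $0.999$ in Theorem~\ref{thm:hall}. What is the largest $\alpha$ such that every pattern of polynomial size that satisfies Hall's condition up to $m/4$ supports a matrix with the null space property of order $m^{\alpha-o(1)}$?

\appendix
\section{Results quoted from the literature}\label{app}

\noindent{\bf (A1) Symmetrisation and contraction} \cite[Lemma~6.3 and Theorem~4.12]{LT}. Let $a_1,\dots,a_m$ be independent integrable random vectors in $\R^n$, and let $\xi_1,\dots,\xi_m$ be random signs, independent of each other and of these vectors. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let $\mathcal V\subseteq\R^n$ be bounded, and let $\Psi:[0,\infty)\to[0,\infty)$ be convex and increasing. Then
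\[
\Ex\,\Psi\Big(\sup_{v\in\mathcal V}\Big|\sum_i\big(\phi(\ip{a_i}{v})-\Ex\phi(\ip{a_i}{v})\big)\Big|\Big)\le\Ex\,\Psi\Big(4\sup_{v\in\mathcal V}\Big|\sum_i\xi_i\ip{a_i}{v}\Big|\Big).
\]

\noindent{\bf (A2) The Klein--Rio form of Talagrand's inequality} \cite[Theorem~1.1]{KR}. Let $a_1,\dots,a_m$ be independent random vectors, not necessarily identically distributed. Let $\mathcal F$ be a countable family of tuples $(f_1,\dots,f_m)$ of measurable functions with values in $[-1,1]$ and with $\Ex f_i(a_i)=0$. Put $Z:=\sup_{\mathcal F}\sum_if_i(a_i)$ and $\sigma^2:=\sup_{\mathcal F}\sum_i\operatorname{Var}f_i(a_i)$. Then, for $x>0$,
\[
\Pr\{Z\ge\Ex Z+x\}\le\exp\Big(-\frac{x^2}{2\sigma^2+4\Ex Z+3x}\Big).
\]

\noindent{\bf (A3) The minimax theorem} \cite{Sion}. A continuous function on a product of two non-empty compact convex sets, concave in one variable and convex in the other, has a saddle point.

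\medskip
\noindent{\bf (A4) Harper's theorem} \cite{Har}. If a subset of $\{0,1\}^d$ has at least $\sum_{a\le r}\binom da$ points, then at least $\sum_{a\le r+k}\binom da$ points lie within Hamming distance $k$ of it.

\end{document}
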